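\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\counterwithin{figure}{section}
\counterwithin{table}{section}

\newcounter{para}[section]
\renewcommand{\thepara}{\thesection.\arabic{para}}
\newcommand{\para}[1]{\par\medskip\refstepcounter{para}%
  \noindent\textbf{\thepara\ #1}\quad}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\nsub}{\not\sqsubseteq}
\newcommand{\dis}{\mathrel{\#}}
\newcommand{\ovl}{\mathrel{\circ}}
\newcommand{\false}{\mathbf{false}}
\newcommand{\Ax}{\mathsf{Ax}}
\newcommand{\Bin}{\mathsf{BinInf}}
\newcommand{\Swap}{\mathsf{Swap}}
\newcommand{\FullSwap}{\mathsf{FullSwap}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\val}[1]{[#1]}
\newcommand{\irule}[3]{\text{(#1)}\ \ \dfrac{#2}{#3}}

\title{Completeness of Inference for Binary Granule Predicates\\
       via Shortest Circuits}
\author{Claude}
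\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hegner and Rodr\'{\i}guez gave inference rules for subsumption,
disjointness, and their negations, on granules which include a bottom
and a top, with only the bottom empty. Their rules derive every
consequence of a satisfiable set and refute every unsatisfiable set. A
short, self-contained proof of this theorem is given here. An
unsatisfiable set, together with the axioms, contains a circuit of
constraints, and the two sides at any corner of a circuit may be merged
by a single rule. One argument thereby covers all four kinds of
conclusion. A shortest circuit yields a proof in which no formula is
repeated. No auxiliary inference system, Armstrong model, or
contraposition of proofs is needed.

Their general theorem, which adds negation to a sound, complete, and
single-use system over an Armstrong context, is proved separately by a
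condensed form of their own argument.
\end{abstract}

\section{Introduction}\label{sec:intro}

A multigranular database records relationships between \emph{granules},
such as the provinces, regions, and parks of a country. The simplest of
these say that one granule is subsumed by another ($x\sub y$), or that
two granules are disjoint ($x\dis y$). Since knowledge is incomplete,
the negations $x\nsub y$ and $x\ovl y$ (overlap) must also be recorded
explicitly.

For these four predicates, Hegner and Rodr\'{\i}guez \cite{HR23}
proposed the rules of Figs.~\ref{fig:ax}--\ref{fig:false}. The system of
all fourteen rules is denoted $\Bin$. Its subsystem $\Bin^+$, for
subsumption and disjointness alone, consists of (I1), (T1)--(T3), (I2),
(M1), and (U1).\footnote{A misprinted variable in the consequent of
(M1-sa) in \cite[6.5]{HR23} has been corrected. Rules (C1) and (C2) are
included in $\Bin$, as they are in the introduction of \cite{HR23} and in
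the proof of \cite[6.19]{HR23}.}

\begin{figure}[htb]
\begin{gather*}
\text{(I1)}\ \ x\sub x \qquad
\text{(T1)}\ \ \bot\dis x \qquad
\text{(T2)}\ \ \bot\sub x \qquad
\text{(T3)}\ \ x\sub\top \\
\text{(U1-s)}\ \ x\ovl x\quad (x\neq\bot)
\end{gather*}
\caption{Axioms}\label{fig:ax}
\end{figure}

\begin{figure}[htb]
\begin{align*}
&\irule{I2}{x\sub y\quad y\sub z}{x\sub z}
&&\irule{I2-sa}{y\sub x\quad y\nsub z}{x\nsub z}
&&\irule{I2-sb}{x\nsub y\quad z\sub y}{x\nsub z}\\[1ex]
&\irule{M1}{x\sub y\quad y\dis z}{x\dis z}
&&\irule{M1-sa}{y\sub x\quad y\ovl z}{x\ovl z}
&&\irule{M1-sb}{x\ovl y\quad y\dis z}{x\nsub z}
\end{align*}
\caption{The six main rules}\label{fig:main}
\end{figure}

\begin{figure}[htb]
\[
\irule{U1}{x\dis x}{\false}\ (x\neq\bot)\qquad
\irule{C1}{x\sub y\quad x\nsub y}{\false}\qquad
\irule{C2}{x\dis y\quad x\ovl y}{\false}
\]
\caption{Rules for unsatisfiability}\label{fig:false}
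\end{figure}

The main result of \cite{HR23} is that $\Bin$ is sound and complete: it
derives all consequences of a satisfiable set, and it derives $\false$
from an unsatisfiable one. The proof there has four stages. A
completeness theorem of Atzeni and Parker \cite{AP88a} is carried through
two changes of semantics to $\Bin^+$. Proofs in $\Bin^+$ are put into
normal forms which use no formula twice. The existence of Armstrong
models is imported from \cite{HR17}. Finally, negative conclusions are
reached by contraposition of proof trees.

This paper replaces all four stages with an argument about polygons. If
$\varphi$ follows from a satisfiable set, then $\lnot\varphi$, some of
the premises, and some axioms form a closed polygon, called a
\emph{circuit}. The six main rules correspond exactly to the six kinds of
corner which a circuit can have. Cutting off the corners which do not
touch $\lnot\varphi$ leaves just two sides, $\lnot\varphi$ and $\varphi$,
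and the cuts form a proof of $\varphi$. It makes no difference which kind
of constraint $\varphi$ is.

The paper is organized as follows. Secs.~\ref{sec:sem} and \ref{sec:ps}
fix the definitions. Sec.~\ref{sec:main} contains the whole proof for
$\Bin$ and $\Bin^+$, and relies upon no outside result.
Sec.~\ref{sec:arm}, which is not needed for that proof, treats general
Armstrong contexts. Sec.~\ref{sec:lit} discusses earlier work, and
Sec.~\ref{sec:cfd} concludes.

\section{Granules and Their Constraints}\label{sec:sem}

\para{Granule spaces and structures}
Fix a set $G$ of \emph{granules}, finite or infinite, with two distinct
members $\bot$ and $\top$. A \emph{structure} consists of a nonempty set
$D$ and a subset $\val{g}\subseteq D$ for each $g\in G$, such that
$\val{\bot}=\emptyset$, $\val{\top}=D$, and $\val{g}\neq\emptyset$ for
$g\neq\bot$.

\para{Binary constraints}
The \emph{positive} constraints are $x\sub y$ and $x\dis y$, for
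$x,y\in G$. They hold when $\val{x}\subseteq\val{y}$ and when
$\val{x}\cap\val{y}=\emptyset$, respectively. The \emph{negative}
constraints are their negations $x\nsub y$ and $x\ovl y$. As in
\cite{HR23}, the arguments of $\dis$ and of $\ovl$ are unordered, and
$\lnot\lnot\varphi$ is identified with $\varphi$. Models, satisfiability,
and entailment $\models$ have their usual meanings. The set of all
instances of the axioms of Fig.~\ref{fig:ax} is denoted $\Ax$. Every
structure is a model of $\Ax$.

\section{Conventions on Proof Systems}\label{sec:ps}

\para{Proofs and single use}
A rule has finitely many constraints as antecedents, and a constraint or
$\false$ as consequent. An axiom is a rule without antecedents. A
\emph{proof from} $\Phi$ is a finite labelled tree in which each vertex
either is a leaf labelled by a member of $\Phi$, or follows from its
children by a rule. It proves the label of its root. It is \emph{single
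use} if no two vertices, whether leaves or not, have the same label.

\para{Soundness and completeness}\label{def:complete}
A system is \emph{sound} if everything which it proves from $\Phi$ is
entailed by $\Phi$. It is \emph{sat-complete} if it proves every
consequence of every satisfiable set. It is \emph{complete} if it also
proves $\false$ from every unsatisfiable set. The qualifier \emph{with
single use} means that these proofs may be chosen to be single use.

This treatment of unsatisfiable sets is the one followed in the proofs of
\cite{HR23}, whose systems have no rule for passing from $\false$ to an
arbitrary constraint. If that rule is added, completeness with single use
gives a single-use proof of every entailment, from any set whatever.

\section{Inference via Circuits}\label{sec:main}

\para{Circuits}
A \emph{circuit} is a polygon whose \emph{sides} are constraints, in one
of the following two forms.
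\[
\tag{S}
a_0\sub a_1\sub\cdots\sub a_m,\quad\text{closed by } a_0\nsub a_m
\qquad (m\geq 1)
\]
\[
\tag{D}
\begin{array}{ccccc}
a_0 & \sub & \cdots & \sub & a_m\\
\circ & & & & \#\\
b_0 & \sub & \cdots & \sub & b_n
\end{array}
\qquad (m,n\geq 0)
\]
In (D), two chains of subsumptions are joined by the sides $a_0\ovl b_0$
and $a_m\dis b_n$. The positions $a_i$ and $b_j$ are the \emph{corners};
a granule may occupy several of them. The \emph{length} of a circuit is
its number of sides. A circuit is \emph{in} $\Psi$ if all of its sides
belong to $\Psi$.

Every circuit is plainly unsatisfiable and has exactly one negative side.
A circuit of length two consists of a constraint and its negation.

\para{Lemma --- Existence of circuits}\label{lem:exist}
\emph{If $\Psi\supseteq\Ax$ is unsatisfiable, then there is a circuit in
$\Psi$.}

\begin{proof}
Suppose that there is none. Write $x\to y$ if a chain of one or more
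subsumptions in $\Psi$ leads from $x$ to $y$. This relation is
transitive, and the axioms give $x\to x$, $\bot\to x$, and $x\to\top$.
Put
\[
D=\{\{a,b\}\mid (a\ovl b)\in\Psi\},\qquad
\val{g}=\{p\in D\mid u\to g\text{ for some }u\in p\}.
\]
No $p\in D$ contains $\bot$, since $\bot\ovl b$ forms a circuit with the
axiom $\bot\dis b$. Hence, by (U1-s), $(u\ovl v)\in\Psi$ for all
$u,v\in p$, equal or not. Every member of $\Psi$ now holds.
\begin{itemize}\itemsep0pt
\item For $x\sub y$, transitivity gives $\val{x}\subseteq\val{y}$.
\item For $x\ovl y$, the point $\{x,y\}$ lies in $\val{x}\cap\val{y}$.
\item For $x\dis y$, a point $p\in\val{x}\cap\val{y}$ would give
  $u,v\in p$ with $u\to x$ and $v\to y$. Together with $u\ovl v$, this is
  a circuit (D).
\item For $x\nsub y$, the relation $x\to y$ fails, as it would give a
  circuit (S). So $x\neq\bot$, and $\{x\}\in\val{x}\setminus\val{y}$.
\end{itemize}
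In particular the axioms hold, so $\val{\bot}=\emptyset$ and
$\val{g}\neq\emptyset$ for $g\neq\bot$. Also $D=\val{\top}\neq\emptyset$.
Thus a model of $\Psi$ has been constructed, a contradiction.
\end{proof}

\para{Tags}
The \emph{tag} of $x\sub y$ is the granule $y$. The tag of a disjointness
constraint is the symbol $\#$, and the tag of a negative constraint is
the symbol $\lnot$. In each rule of Fig.~\ref{fig:main}, the consequent
has the same tag as one of the antecedents.

\para{Lemma --- Shortest circuits}\label{lem:short}
\emph{If $\Psi\supseteq\Ax$, then the sides of a shortest circuit in
$\Psi$ have pairwise distinct tags.}

\begin{proof}
Only subsumptions can share a tag, say $y$. If they lie on the same
chain, delete the part of that chain between the two occurrences of $y$.
Otherwise the circuit has form (D), with $y=a_i=b_j$ and $i,j\geq 1$. If
$y\neq\bot$, start the two chains at $a_i$ and $b_j$, and join them there
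by the axiom $y\ovl y$. If $y=\bot$, take the chain
$a_0\sub\cdots\sub a_i$, the axiom $\bot\dis b_0$, and $a_0\ovl b_0$.
Each case gives a shorter circuit in $\Psi$.
\end{proof}

\para{Lemma --- Cutting corners}\label{lem:cut}
\emph{Let $\sigma$ be a side of a circuit whose sides have distinct tags.
Then $\lnot\sigma$ has a single-use proof from the other sides, by the
rules of Fig.~\ref{fig:main}. If $\sigma$ is the negative side, this
proof contains only positive constraints and uses only \textup{(I2)} and
\textup{(M1)}.}

\begin{proof}
In any circuit of length at least three, the two sides at a corner are
the antecedents of a rule, and replacing them by its consequent gives a
circuit with one side fewer. Table~\ref{tab:cut} lists all corners, up to
exchange of the two chains of (D). In its last row $n\geq 1$, and the new
circuit has form (S).

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.15}
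\begin{tabular}{|l|l|l|l|}
\hline
Corner & Sides which meet there & Rule & New side\\
\hline\hline
$a_i$, $0<i<m$ & $a_{i-1}\sub a_i$,\ \ $a_i\sub a_{i+1}$
   & (I2) & $a_{i-1}\sub a_{i+1}$\\
$a_0$ in (S) & $a_0\sub a_1$,\ \ $a_0\nsub a_m$
   & (I2-sa) & $a_1\nsub a_m$\\
$a_m$ in (S) & $a_0\nsub a_m$,\ \ $a_{m-1}\sub a_m$
   & (I2-sb) & $a_0\nsub a_{m-1}$\\
$a_m$ in (D), $m>0$ & $a_{m-1}\sub a_m$,\ \ $a_m\dis b_n$
   & (M1) & $a_{m-1}\dis b_n$\\
$a_0$ in (D), $m>0$ & $a_0\sub a_1$,\ \ $a_0\ovl b_0$
   & (M1-sa) & $a_1\ovl b_0$\\
$a_0$ in (D), $m=0$ & $b_0\ovl a_0$,\ \ $a_0\dis b_n$
   & (M1-sb) & $b_0\nsub b_n$\\
\hline
\end{tabular}
\caption{The six kinds of corner}\label{tab:cut}
\end{table}

As long as three or more sides remain, some corner does not lie on
$\sigma$; cut it. The process ends with the circuit consisting of
$\sigma$ and $\lnot\sigma$. The cuts form a proof of $\lnot\sigma$ with
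one leaf for each original side other than $\sigma$. If those sides are
all positive, only (I2) and (M1) can have been applied.

Each vertex of this proof shares its tag with a leaf of its subtree, and
the leaves have distinct tags. So two vertices with the same label must
lie on one branch. In that case, replace the larger of their two subtrees
by the smaller. The leaves still have distinct tags, so repeating this
step ends in a single-use proof.
\end{proof}

The main result, which comprises \cite[4.31 and 6.19]{HR23}, now follows.

\para{Theorem --- Completeness of $\Bin$ and $\Bin^+$}\label{thm:main}
\emph{For every granule space, $\Bin$ is sound, and is complete with
single use, for all binary constraints. The same holds of $\Bin^+$ for
the positive constraints.}

\begin{proof}
Each rule is sound by inspection.

Let $\Phi$ be satisfiable, with $\Phi\models\varphi$. By \ref{lem:exist}
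there is a circuit in $\Phi\cup\Ax\cup\{\lnot\varphi\}$; take a shortest
one. Since $\Phi\cup\Ax$ is satisfiable, $\lnot\varphi$ is a side. By
\ref{lem:short} it occurs only once, so the other sides lie in
$\Phi\cup\Ax$. Now \ref{lem:cut}, with $\sigma=\lnot\varphi$, gives a
single-use proof of $\varphi$ from $\Phi$. If $\varphi$ is positive, then
$\sigma$ is the negative side, and the proof lies in $\Bin^+$.

Let $\Phi$ be unsatisfiable. Take a shortest circuit in $\Phi\cup\Ax$,
and let $\sigma$ be its negative side. By \ref{lem:short} and
\ref{lem:cut}, $\lnot\sigma$ has a single-use proof from $\Phi$ in
$\Bin^+$. Apply (C1) or (C2) to $\lnot\sigma$ and $\sigma$ to obtain
$\false$. If $\Phi$ is positive, then $\sigma$ must be an axiom $g\ovl g$
with $g\neq\bot$, so (U1) may be applied to $\lnot\sigma$ instead.
\end{proof}

\para{Example}
The constraints $a\sub c$, $c\dis d$, $b\sub d$, and $a\ovl b$ form a
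circuit (D). With $\sigma=(b\sub d)$, cutting the corner $c$ gives
$a\dis d$, and then cutting $a$ gives $b\nsub d$. With
$\sigma=(c\dis d)$, cutting $a$ gives $c\ovl b$, and then cutting $b$
gives $c\ovl d$.

\section{Negation in General Armstrong Contexts}\label{sec:arm}

In \cite{HR23}, the completeness of $\Bin$ is deduced from a theorem
about arbitrary Armstrong contexts. That theorem is proved here as well.
The key step, reversal of one branch of a proof, is the contrapositioning
of \cite[6.13]{HR23}; only the presentation is shorter.

\para{Armstrong contexts and swapping}
Let $\cC$ be a set of assertions in any logic, called \emph{positive}.
Their negations are regarded as new assertions, and $\Phi^+$ denotes
$\Phi\cap\cC$. The definitions of Sec.~\ref{sec:ps} apply to these
assertions unchanged. Call $\cC$ an \emph{Armstrong context} if every
satisfiable $\Sigma\subseteq\cC$ has an \emph{Armstrong model}; that is,
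a model which satisfies $\alpha\in\cC$ only if $\Sigma\models\alpha$.

Let $\cA$ be a system for $\cC$. A \emph{swap} of one of its rules, with
consequent $\beta$, replaces one antecedent $\alpha$ by $\lnot\beta$ and
has consequent $\lnot\alpha$. If $\beta=\false$, then $\lnot\beta$ is
omitted.\footnote{In \cite{HR23} it is omitted for every unsatisfiable
$\beta$. The proof below is unaffected, since omitting an antecedent just
discards a subtree.} The system $\Swap(\cA)$ consists of the rules of
$\cA$ and all of their swaps. The system $\FullSwap(\cA)$ also has, for
each $\alpha\in\cC$, the rule which derives $\false$ from $\alpha$ and
$\lnot\alpha$.

\para{Theorem --- Extension to negative assertions}\label{thm:arm}
\emph{Let $\cC$ be an Armstrong context, and let $\cA$ be sound, and
complete with single use, for $\cC$. Then, for the assertions of $\cC$
together with their negations, $\Swap(\cA)$ is sound and sat-complete
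with single use, and $\FullSwap(\cA)$ is sound and complete with single
use.}

\begin{proof}
The added rules are clearly sound. For any unsatisfiable set $\Psi$,
there is a single-use proof $\tau$ in $\cA$, from $\Psi^+$, of some
$\beta$ with
\[
\beta=\false\quad\text{or}\quad\lnot\beta\in\Psi .
\]
Indeed, either $\Psi^+$ is unsatisfiable, or its Armstrong model violates
some negative $\lnot\beta\in\Psi$, in which case $\Psi^+\models\beta$. At
most one further step turns $\tau$ into a single-use proof of $\false$
from $\Psi$ in $\FullSwap(\cA)$.

Now let $\Phi$ be satisfiable, with $\Phi\models\varphi$, and take
$\Psi=\Phi\cup\{\lnot\varphi\}$. If $\varphi$ is positive, then $\tau$ is
a proof from $\Phi$. The satisfiability of $\Phi$ forces $\beta=\varphi$,
as required.

If $\varphi=\lnot\psi$ with $\psi\in\cC$, it forces $\psi$ to label a leaf
of $\tau$. Let $\psi=\gamma_0,\gamma_1,\ldots,\gamma_k=\beta$ be the
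branch from this leaf to the root. Since $\psi$ occurs nowhere else, the
subtrees hanging off the branch are proofs from $\Phi$. A swap of the
rule used at $\gamma_i$ derives $\lnot\gamma_{i-1}$ from $\lnot\gamma_i$
and the roots of the subtrees hanging at $\gamma_i$. As $\lnot\gamma_k$
either is omitted or belongs to $\Phi$, these swaps, for $i=k,\ldots,1$,
prove $\lnot\gamma_0=\varphi$ from $\Phi$. The labels are those of
$\tau$, negated along the branch, so they remain distinct.
\end{proof}

\para{Example --- The hypothesis of single use}
Theorem~\ref{thm:arm} comprises \cite[6.15 and 6.18]{HR23}. The printed
statement of 6.18 omits single use, although its proof requires it by way
of 6.15. The hypothesis cannot be dropped. Let $\cC=\{p,q,r,s\}$, and let
$\cA$ have the rules
\[
\frac{p}{q}\qquad\frac{p}{r}\qquad\frac{q\quad r}{s}.
\]
Let the structures be the subsets of $\cC$ which are closed under these
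rules, each satisfying exactly its members. The closure of a set is an
Armstrong model for it, and $\cA$ is sound and complete. Moreover
$\lnot s\models\lnot p$. Yet no rule of $\FullSwap(\cA)$ applies to
$\{\lnot s\}$.

\medskip
The remaining ingredient of the proof in \cite{HR23}, which is cited
there from \cite{HR17}, is also a consequence of \ref{lem:exist}.

\para{Corollary --- Armstrong models for granules}
\emph{The positive binary constraints over any granule space form an
Armstrong context.}

\begin{proof}
For a satisfiable positive set $\Sigma$, let $\Psi$ consist of
$\Sigma\cup\Ax$ and all $\lnot\alpha$ with $\alpha$ positive and
$\Sigma\not\models\alpha$. A circuit in $\Psi$ has only one negative
side. It would therefore lie in $\Sigma\cup\Ax$, or in one of the sets
$\Sigma\cup\Ax\cup\{\lnot\alpha\}$, and these are all satisfiable. By
\ref{lem:exist}, $\Psi$ has a model, which is an Armstrong model of
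$\Sigma$.
\end{proof}

\section{Relationship to Earlier Work}\label{sec:lit}

The rules, the notion of single use, and the theorems reproved here are
those of \cite{HR23}, which builds upon \cite{AP88a}. The four predicates
are also the four sentence forms of Aristotle's syllogistic, a connection
studied for set containment in \cite{AP88b}. Several ingredients of
Sec.~\ref{sec:main} come from the literature on syllogisms.

The closest is the description by Smiley \cite{Smi73} of inconsistent
sets in terms of chains. Lemma~\ref{lem:exist} is a version of it which
allows for $\bot$ and $\top$. Models whose points are existential
statements, or pairs of terms, are standard; see \cite{Mos08}, and
\cite{Lip23} for a related representation of posets with an overlap
relation. The view of a syllogism as an inconsistent triple, any two
members of which refute the third, is the antilogism of Ladd-Franklin
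\cite{Lad83}. Pagnan \cite{Pag10} calculates the conclusions of $n$-term
syllogisms by deleting middle terms from diagrams, a step akin to cutting
a corner.

The complete systems of Corcoran \cite{Cor72} and Smiley \cite{Smi73}
include \emph{reductio ad absurdum}, which $\Bin$ does not. Complete
systems without it are also known. Pratt-Hartmann and Moss
\cite[Sec.~3]{PM09} give one for possibly empty terms. They prove
completeness for a larger language with complemented terms, and then
return to the smaller one. Amer \cite[Sec.~8]{Ame19} treats nonempty
terms. Having first developed the system with \emph{reductio}, he adds
five rules which make it unnecessary for consistent premises. Neither
language has the constants $\bot$ and $\top$.

The proof of \ref{thm:main} passes through no second language or system.
What it adds to the ingredients above is the use of a shortest circuit,
cut down towards an arbitrary side. This removes the case analysis on the
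form of the conclusion. The tags then give single use from the same
choice of circuit, with no normal forms for proofs.

\section{Conclusions and Further Directions}\label{sec:cfd}

\begin{description}
\item[\textnormal{\textsc{Completeness via circuits:}}]
The completeness of $\Bin$ and $\Bin^+$, with single use, has been
obtained from one model construction, one choice of a shortest circuit,
and one table. The table also explains the choice of main rules, since
there is one for each kind of corner.

\item[\textnormal{\textsc{Granules with boundary:}}]
An extension with separate disjointness predicates for interiors and
boundaries is proposed in \cite{HR23}. It would be of interest to know
whether its unsatisfiable sets admit a similar description by circuits.
\end{description}

\end{document}
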